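\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\Amin}{\mathcal A_{\min}}
\newcommand{\Gcl}{\mathcal G^\star_{\mathcal I}}
\newcommand{\Id}{\mathrm{Id}}

\title{Orthogonal Residuals: A Short Proof of Global Recovery\\ from Interventional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
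We give a short, self-contained proof of the global recovery theorem for the I-FLOP score of \citet{chen2026iflop}: every sparsest DAG with optimal population fit is interventionally Markov equivalent to the true DAG, and so exact minimization of the score is consistent.
The Hadamard--Fischer inequality shows that an optimal DAG has orthogonal regression residuals.
One covariance between residuals then produces an edge that can be reversed without changing the interventional model.
The proof needs no likelihood theory, no earlier identifiability theorem, and no graphical characterization of Markov equivalence.
It also yields a stronger result, since only the observational distribution has to be faithful.
\end{abstract}

\section{Introduction}

Experiments with known targets determine a causal directed acyclic graph (DAG) up to its interventional Markov equivalence class (I-MEC) \citep{hauser2012characterization}.
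A basic question about any score for such data is whether its optimum lies in that class.
\citet[Section~3.4]{chen2026iflop} answer this question affirmatively for the target-filtered pooled score, the linear Gaussian BIC optimized by their algorithm I-FLOP.

Existing arguments for guarantees of this kind follow three routes.
The first goes through the Gaussian likelihood.
\citet{hauser2015jointly} prove that the interventional BIC is consistent, building on model selection in curved exponential families \citep{haughton1988choice}.
\citet{chen2026iflop} identify their score with a profile likelihood, apply a Kullback--Leibler argument, and conclude with Remark~1 of \citet{hauser2015jointly}, which states that the minimum independence maps form the true I-MEC.
The second route goes through a graphical criterion.
In a more general nonparametric setting, \citet{brouillard2020differentiable} start from the characterization of \citet{yang2018characterizing} and rule out six ways in which a graph could violate it.
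The third route goes through edge reversals, as in the analysis of permutation search by \citet{wang2017permutation}.

All three routes import a substantial theorem about DAG models.
In the proof of \citet{chen2026iflop}, the imported remark is itself the identifiability statement.
All three also impose faithfulness conditions on the interventional distributions, in addition to the observational one.

We instead work directly with regression residuals and with the definition of the I-MEC.
This gives three things:
\begin{itemize}
\item[1)] A complete proof of the global recovery theorem in three short lemmas and one extremal argument. The only inequalities it uses are those of Jensen and Hadamard--Fischer.
\item[2)] A weaker hypothesis. No conditional independence in an interventional distribution is ever examined, so these distributions need not be faithful.
\item[3)] An elementary proof of consistency. The same determinant bound holds for the sample, so a second-order expansion is needed for the true DAG alone.
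\end{itemize}

Several ingredients are classical, and we prove them where they are used.
The determinant bound is a matrix form of the nonnegativity of Gaussian Kullback--Leibler divergence, familiar from joint diagonalization \citep{pham2001joint}.
Lemma~\ref{lem:pattern} is the standard observational argument \citep{verma1990equivalence,raskutti2018learning}.
Reversing covered edges to move one DAG toward another is due to \citet{chickering1995transformational}: Lemma~\ref{lem:reversal} adapts his score-equivalence argument, and our choice of edge is a variant of his Find-Edge procedure.
Interventional uses of his method appear in \citet{wang2017permutation}, \citet{gamella2022characterization}, and \citet{mascaro2023bayesian}.
The step that is new, to our knowledge, is the covariance computation \eqref{eq:key}, which shows that no intervention target separates the endpoints of the chosen edge.

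\section{Preliminaries}

All DAGs have node set $V=\{1,\ldots,p\}$.
A DAG $G$ has edge set $E_G$ and parent sets $\Pa_G(v)$.
Its \emph{skeleton} is the underlying undirected graph, and a \emph{v-structure} is a triple $u\to w\leftarrow v$ with $u,v$ nonadjacent.
An edge $j\to i$ is \emph{covered} if $\Pa_G(i)=\Pa_G(j)\cup\{j\}$.

As in \citet{chen2026iflop}, the environments are $\cE=\{0,\ldots,m\}$, their known targets are $\cI=(I_e)_{e\in\cE}$, and environment $0$ is observational: $I_0=\emptyset$.
The interventional Markov model $M_\cI(G)$ consists of the tuples $(f_e)_{e\in\cE}$ of positive densities such that
\begin{equation}
\label{eq:model}
f_e(x)=\prod_{v\notin I_e}f_0\bigl(x_v\mid x_{\Pa_G(v)}\bigr)\prod_{v\in I_e}f_e(x_v)
\qquad\text{for all }e\in\cE.
\end{equation}
This is Definition~7 of \citet{hauser2012characterization}, with the shared conditionals read off from $f_0$.
The I-MEC of the true DAG $G^\star$ is $\Gcl=\{G:M_\cI(G)=M_\cI(G^\star)\}$.

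We write $\Sigma[P]$ for the principal submatrix of $\Sigma$ indexed by $P$, with $\det\Sigma[\emptyset]=1$.
The \emph{Hadamard--Fischer inequality} states that the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks, with equality exactly when the matrix is block diagonal.
To see this, normalize the diagonal blocks to identity matrices by a block diagonal congruence, and apply the inequality of arithmetic and geometric means to the eigenvalues.

\section{Global recovery: an argument by orthogonal residuals}

We make three assumptions, on the model, the sample, and the observational distribution.

\begin{assumption}[Linear Gaussian model with hard interventions]
\label{as:model}
In environment $e$, the vector $X_{I_e}$ is drawn from an intervention distribution with finite, nonsingular covariance matrix.
Every other node satisfies
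$X_v=\sum_{u\in\Pa_{G^\star}(v)}W^\star_{uv}X_u+\varepsilon_v$,
where $\varepsilon_v\sim\mathcal N(0,\sigma_v^2)$ and $\sigma_v^2>0$.
The noise variables are independent of one another and of $X_{I_e}$.
Neither $W^\star$ nor $\sigma_v^2$ depends on $e$.
\end{assumption}

\begin{assumption}[Sampling]
\label{as:sample}
Environment $e$ supplies $n_e$ independent observations, and $n_e/N\to\pi_e>0$ as $N=\sum_e n_e\to\infty$.
\end{assumption}

\begin{assumption}[Observational faithfulness]
\label{as:faithful}
If $X_u$ and $X_v$ are independent given $X_S$ in environment $0$, then $S$ d-separates $u$ and $v$ in $G^\star$.
\end{assumption}

We apply Assumption~\ref{as:faithful} only to paths with one or two edges.
For these it says that $u$ and $v$ are nonadjacent in $G^\star$, and that a common neighbor $w$ forms a v-structure $u\to w\leftarrow v$ exactly when $w\notin S$.
These are the adjacency and orientation conditions of \citet{ramsey2006adjacency}.

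The three assumptions hold in the setting of \citet{chen2026iflop}.
Their faithfulness assumption covers every environment, including environment $0$.
The nonsingularity in Assumption~\ref{as:model} says that the covariance matrix $\Sigma^{(e)}$ of $X$ in each environment is positive definite, as they also require (see their Section~2 and Appendix~A.2).
We do not need their two remaining assumptions separately: the target family is conservative because $I_0=\emptyset$, and the sample covariance matrices are nonsingular with probability tending to one.

\subsection{The score and its residuals}

The valid environments of $v$ are $\cE_v=\{e:v\notin I_e\}$.
Put $N_v=\sum_{e\in\cE_v}n_e$, $\alpha_v=\sum_{e\in\cE_v}\pi_e$, and $\Sigma_v^{\mathrm{pool}}=\alpha_v^{-1}\sum_{e\in\cE_v}\pi_e\Sigma^{(e)}$.
We treat a linear form $a^\top X$ as one object, given by its coefficient vector $a$, that can be evaluated in every environment.
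Covariance in environment $e$ is then an inner product $\Cov_e$ on the $p$-dimensional space of linear forms.

\begin{definition}
For $P\subseteq V\setminus\{v\}$, the pooled residual variance is
\begin{equation}
\label{eq:risk}
\sigma^2_{v\mid P}
=\min_{\beta}\sum_{e\in\cE_v}\frac{\pi_e}{\alpha_v}\Var_e\bigl(X_v-\beta^\top X_P\bigr)
=\frac{\det\Sigma_v^{\mathrm{pool}}[P\cup\{v\}]}{\det\Sigma_v^{\mathrm{pool}}[P]}.
\end{equation}
The \emph{residual} $r_v^G$ is the form $X_v-\beta^\top X_P$ attaining the minimum for $P=\Pa_G(v)$.
\end{definition}

Both expressions in \eqref{eq:risk} equal the usual Schur complement.
A hat denotes the sample version of a quantity, in which $\pi_e$ is replaced by $n_e/N$ and $\Sigma^{(e)}$ by the centered sample covariance matrix with divisor $n_e$.
The target-filtered pooled score and its population fit criterion are
\[
S_N(G)=\sum_{v\in V}\frac{N_v}{2}\bigl(1+\log\widehat\sigma^2_{v\mid\Pa_G(v)}\bigr)+\frac{\log N}{2}\bigl(|E_G|+p\bigr),
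\qquad
L(G)=\sum_{v\in V}\frac{\alpha_v}{2}\log\sigma^2_{v\mid\Pa_G(v)}.
\]
Let $\cA=\argmin_G L(G)$, the minimum being over all DAGs, and let $\Amin=\argmin_{G\in\cA}|E_G|$.

\subsection{Structure of the optimal DAGs}

Let $R_e$ be the space of linear forms that are uncorrelated with $X_{I_e}$ in environment $e$.
Its definition involves no candidate DAG, yet every optimal DAG provides a basis for it.\footnote{The lemmas, the theorem, and the corollary are proved in Appendix~\ref{app:proofs}.}

\begin{lemma}
\label{lem:orthogonal}
Under Assumptions~\ref{as:model} and~\ref{as:sample}, $G^\star\in\cA$.
For every $G\in\cA$ and $e\in\cE$, the residuals $(r_v^G)_{v\notin I_e}$ form a $\Cov_e$-orthogonal basis of $R_e$.
\end{lemma}

For $e=0$, the lemma says that all $p$ residuals are uncorrelated under the observational distribution.
Faithfulness turns this into information about edges.

\begin{lemma}
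\label{lem:pattern}
Under Assumptions~\ref{as:model}--\ref{as:faithful}, every $H\in\Amin$ has the same skeleton and v-structures as $G^\star$.
In particular, $G^\star\in\Amin$.
\end{lemma}

\subsection{Recovery of the interventional equivalence class}

We move between optimal DAGs with a single operation.

\begin{lemma}
\label{lem:reversal}
Let $j\to i$ be a covered edge of $G$ with $\cE_i=\cE_j$.
Reversing it gives a DAG $G'$ with $L(G')=L(G)$ and $M_\cI(G')=M_\cI(G)$.
\end{lemma}

If $G,H\in\Amin$ differ, Lemma~\ref{lem:pattern} lets us find a covered edge $j\to i$ of $G$ that is reversed in $H$ and for which $\Cov_0(r_i^G,r_j^H)\ne0$.
By Lemma~\ref{lem:orthogonal}, this covariance would vanish if some environment targeted exactly one of $i$ and $j$.
So Lemma~\ref{lem:reversal} applies and brings $G$ closer to $H$.
This is the whole idea behind the main theorem.

\begin{theorem}
\label{thm:main}
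Under Assumptions~\ref{as:model}--\ref{as:faithful}, $\Amin\subseteq\Gcl$.
\end{theorem}

In a large sample, a DAG outside $\Amin$ loses to $G^\star$ either on fit or on the penalty.

\begin{corollary}
\label{cor:consistency}
Let $\widehat G_N$ minimize $S_N$ over all DAGs.
Under Assumptions~\ref{as:model}--\ref{as:faithful}, $\Pr(\widehat G_N\in\Gcl)\to1$.
In particular, if $\Gcl=\{G^\star\}$, then $\Pr(\widehat G_N=G^\star)\to1$.
\end{corollary}

Appendix~\ref{app:conservative} extends both results to conservative designs with no observational environment.

\section{Conclusion}

We have derived the global guarantee for the I-FLOP score from one fact: in each environment, the residuals of the untargeted nodes form an orthogonal basis of the same space for every optimal DAG.
Faithfulness enters once, in the observational environment, to fix the skeleton and the v-structures.
The extra orientations supplied by the interventions come from linear algebra.

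Like the original theorem, our result concerns exact minimizers.
It does not assert that the order search in I-FLOP finds one, and it is independent of the fixed-order grow--shrink analysis of \citet{chen2026iflop}.
The nonsingularity in Assumption~\ref{as:model} cannot be dropped from Theorem~\ref{thm:main}.
Take the chain $1\to2\to3$ with unit variances and both edge weights equal to $\rho\in(0,1)$, and one intervention that sets $X_1=X_3=0$.
Its pooled residual variances are $(1,1-\rho^2,1-\rho^2)$, and those of the reversed chain are $(1-\rho^2,1-\rho^2,1)$.
Since $\alpha_1=\alpha_3$, the two chains tie, although the true chain is alone in its I-MEC.

\newpage
\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:orthogonal}}

\begin{proof}
Let $G$ be any DAG.
The change of variables from $X$ to $\bigl(X_{I_e},(r_v^G)_{v\notin I_e}\bigr)$ is unit triangular in a topological order of $G$.
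Hence the covariance matrix of the new variables in environment $e$ has determinant $\det\Sigma^{(e)}$.
Jensen's inequality and then the Hadamard--Fischer inequality give
\begin{equation}
\label{eq:bound}
L(G)\;\ge\;\sum_{e\in\cE}\frac{\pi_e}{2}\sum_{v\notin I_e}\log\Var_e(r_v^G)
\;\ge\;\sum_{e\in\cE}\frac{\pi_e}{2}\log\frac{\det\Sigma^{(e)}}{\det\Sigma^{(e)}[I_e]}\;=:\;\Lambda .
\end{equation}

In every $e\in\cE_v$, the form $X_v-\sum_{u\in\Pa_{G^\star}(v)}W^\star_{uv}X_u$ equals $\varepsilon_v$ and is uncorrelated with the parents of $v$.
It is therefore the pooled residual $r_v^{G^\star}$.
The noise variances do not depend on $e$, and the noise variables are independent of one another and of $X_{I_e}$.
Thus both inequalities are equalities for $G^\star$, so $\min L=\Lambda$ and $G^\star\in\cA$.

Any $G\in\cA$ must then attain equality in the Hadamard--Fischer inequality for each $e$.
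Its residuals $(r_v^G)_{v\notin I_e}$ are therefore pairwise $\Cov_e$-orthogonal and lie in $R_e$.
They are nonzero and $\dim R_e=p-|I_e|$, so they form a basis.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pattern}}

\begin{proof}
Number the nodes in a topological order of $H$.
Then $r_1^H,\ldots,r_{v-1}^H$ and $X_1,\ldots,X_{v-1}$ span the same space, so Lemma~\ref{lem:orthogonal} with $e=0$ gives
\begin{equation}
\label{eq:past}
\Cov_0(X_u,r_v^H)=0\qquad\text{for all }u<v.
\end{equation}
Since environment $0$ is Gaussian, $r_v^H$ is independent of $(X_1,\ldots,X_{v-1})$ there.

Let $u<v$ be nonadjacent in $H$.
Then $X_u$ and $X_v$ are independent given $X_{\Pa_H(v)}$, so by Assumption~\ref{as:faithful} the two nodes are nonadjacent in $G^\star$.
The skeleton of $H$ thus contains that of $G^\star$.
As $G^\star\in\cA$, we have $|E_H|\le|E_{G^\star}|$, and the skeletons coincide.
By the same assumption, a common neighbor $w$ of $u$ and $v$ forms a v-structure in $G^\star$ exactly when $w\notin\Pa_H(v)$.
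This means $w>v>u$, which is also the condition for a v-structure in $H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reversal}}

\begin{proof}
Put $P=\Pa_G(j)$.
A second directed path from $j$ to $i$ would enter $i$ from $P$ and so give a cycle in $G$.
Hence $G'$ is a DAG.

Only the terms of $i$ and $j$ change.
Since $\cE_i=\cE_j$, these nodes have the same weight in $L$ and the same pooled matrix $\Sigma$.
By \eqref{eq:risk},
\[
\sigma^2_{j\mid P}\,\sigma^2_{i\mid P\cup\{j\}}=\frac{\det\Sigma[P\cup\{i,j\}]}{\det\Sigma[P]}.
\]
Also, for each $e$ the first product in \eqref{eq:model} contains both of their conditionals or neither, and
\[
f_0(x_j\mid x_P)\,f_0(x_i\mid x_j,x_P)=f_0(x_i,x_j\mid x_P).
\]
Both right-hand sides are symmetric in $i$ and $j$, so the reversal changes neither $L$ nor $M_\cI$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $H\in\Amin$ and number the nodes in a topological order of $H$.
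Call an edge \emph{backward} if it points from a larger node to a smaller one.
The set $\Amin\cap\Gcl$ contains $G^\star$; choose a member $G$ with the fewest backward edges.
By Lemma~\ref{lem:pattern}, $G$ and $H$ have the same skeleton and v-structures.
If $G$ has no backward edge, then $G=H$ and we are done.

Otherwise let $j$ be the largest tail of a backward edge of $G$.
Among the backward edges $j\to i$, take the one whose head comes first in a topological order of $G$.
By the choice of $j$, neither $i$ nor $j$ has a parent larger than $j$ in $G$.

\emph{The edge $j\to i$ is covered.}
Let $u\ne j$ be a parent of $i$ in $G$.
Then $u$ and $j$ are adjacent, since $u\to i\leftarrow j$ is not a v-structure of $H$.
An edge $j\to u$ would be backward with a head earlier than $i$ in the order of $G$, so $u\to j$ in $G$.
Conversely, let $u$ be a parent of $j$ in $G$.
Then $u<j$, so $u\to j\leftarrow i$ occurs in $H$ but not in $G$.
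Hence $u$ and $i$ are adjacent, and acyclicity of $G$ forces $u\to i$.

\emph{Its endpoints satisfy $\cE_i=\cE_j$.}
Let $b$ be the coefficient of $X_j$ in $r_i^G$.
Then $b\neq0$, since otherwise deleting $j\to i$ would give a sparser member of $\cA$.
All other variables in $r_i^G$ have index smaller than $j$, so \eqref{eq:past} gives
\begin{equation}
\label{eq:key}
\Cov_0(r_i^G,r_j^H)=b\Cov_0(X_j,r_j^H)=b\Var_0(r_j^H)\neq0.
\end{equation}
Suppose that $i\notin I_e$ and $j\in I_e$.
By Lemma~\ref{lem:orthogonal}, $r_i^G$ lies in $R_e$, so it is a linear combination of the $r_v^H$ with $v\notin I_e$.
Each of these is $\Cov_0$-orthogonal to $r_j^H$, contradicting \eqref{eq:key}.
If $j\notin I_e$ and $i\in I_e$, then $r_j^H$ is likewise a combination of the $r_v^G$ with $v\notin I_e$.
Each of these is $\Cov_0$-orthogonal to $r_i^G$, again contradicting \eqref{eq:key}.

By Lemma~\ref{lem:reversal}, reversing $j\to i$ gives a member of $\Amin\cap\Gcl$ with fewer backward edges.
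This contradicts the choice of $G$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:consistency}}

\begin{proof}
By the law of large numbers, $\widehat\Sigma^{(e)}\to\Sigma^{(e)}$ in probability.
We may therefore work on the event that all these matrices are positive definite, and $\widehat L(G)\to L(G)$ in probability for every $G$.
The bound \eqref{eq:bound} used only positive weights and positive definite matrices, so $\widehat L(G)\ge\widehat\Lambda$ for every $G$.

We first show that $G^\star$ nearly attains this bound.
In environment $e$, let $Z_e$ be the sample covariance matrix of $(\varepsilon_v/\sigma_v)_{v\notin I_e}$, and let $F_e$ be the sample cross-covariance of this vector with $X_{I_e}$.
Both $Z_e-\Id$ and $F_e$ are $O_p(N^{-1/2})$; for $F_e$, note that a product of independent square-integrable variables is square-integrable.
Inserting the true coefficients in the sample version of \eqref{eq:risk} and using $\log t\le t-1$ gives
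\[
N_v\log\frac{\widehat\sigma^2_{v\mid\Pa_{G^\star}(v)}}{\sigma_v^2}\le\sum_{e\in\cE_v}n_e\bigl((Z_e)_{vv}-1\bigr).
\]
The unit triangular change of variables for $G^\star$ and the Schur complement formula give
\[
\frac{\det\widehat\Sigma^{(e)}}{\det\widehat\Sigma^{(e)}[I_e]}=\det(Z_e-D_e)\prod_{v\notin I_e}\sigma_v^2,
\qquad
D_e=F_e\bigl(\widehat\Sigma^{(e)}[I_e]\bigr)^{-1}F_e^\top=O_p(N^{-1}).
\]
Since $\log\det(\Id+M)=\tr M+O(\|M\|^2)$ as $M\to0$, it follows that
\[
0\le 2N\bigl(\widehat L(G^\star)-\widehat\Lambda\bigr)\le\sum_{e\in\cE}n_e\bigl[\tr(Z_e-\Id)-\log\det(Z_e-D_e)\bigr]=O_p(1).
\]

Now consider
\[
S_N(G)-S_N(G^\star)=N\bigl(\widehat L(G)-\widehat L(G^\star)\bigr)+\frac{\log N}{2}\bigl(|E_G|-|E_{G^\star}|\bigr).
\]
If $G\notin\cA$, this difference divided by $N$ converges in probability to $L(G)-L(G^\star)>0$.
If $G\in\cA\setminus\Amin$, then $|E_G|>|E_{G^\star}|$ by Lemma~\ref{lem:pattern}.
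The difference is then at least $\frac12\log N-N(\widehat L(G^\star)-\widehat\Lambda)$, which tends to infinity in probability.
There are finitely many DAGs, so $\Pr(\widehat G_N\in\Amin)\to1$, and Theorem~\ref{thm:main} finishes the proof.
\end{proof}

\section{Designs Without an Observational Environment}
\label{app:conservative}

This appendix is not needed for the results above.
Suppose that environment $0$ is not sampled but the design is conservative, so that $\cE_v\ne\emptyset$ for every $v$.
Let $\Cov_0$ and Assumption~\ref{as:faithful} refer to the unperturbed model.
By Lemma~8 of \citet{hauser2012characterization}, $M_\cI(G)$ consists of the tuples that satisfy \eqref{eq:model} for some positive density $f_0$ factorizing along $G$.
The proof of Lemma~\ref{lem:reversal} therefore still applies.
The only other use of $0\in\cE$ was to show that the residuals of any $G\in\cA$ are $\Cov_0$-orthogonal, and we now recover this fact.

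Scale each residual to have pooled variance one, and call the resulting vector of forms $z^G$.
Write $z^G=Tz^{G^\star}$.
Fix a sampled environment $e$ and put $U=V\setminus I_e$.
Equality in both steps of \eqref{eq:bound} makes $z^G_U$ and $z^{G^\star}_U$ two $\Cov_e$-orthonormal bases of $R_e$.
Hence the block $T_{U,I_e}$ is zero and $T_{U,U}$ is an orthogonal matrix.

Every node lies in some such $U$, so every row of $T$ has norm one and every column has norm at least one.
Summing the squared entries shows that every column has norm exactly one.
Thus $T_{I_e,U}=0$ for every $e$.
Any two distinct rows of $T$ are now orthogonal, as one sees by choosing $U$ to contain the index of one of them.
Since $z^{G^\star}$ is $\Cov_0$-orthonormal, so is $z^G$.
Theorem~\ref{thm:main} and Corollary~\ref{cor:consistency} follow as before.

\end{document}
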